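\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{mSAM as a Median of Means:\\ Minimax Robustness and the Optimal Number of Micro-Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micro-batch sharpness-aware minimization (mSAM) splits a mini-batch of size $B$ into $m$ shards and perturbs the weights separately for each. In experiments, its accuracy first improves with $m$ and then stalls or declines. Behdin et al.\ asked why, and how the best $m$ depends on $B$. We answer both questions for linear regression with $n$ examples, $d$ heavy-tailed features, noise of scale $\sigma$ with $p\in[2,3]$ moments, and a fraction $\varepsilon$ of corrupted labels. The unmodified algorithm converges to an estimator of median-of-means type. For micro-batch sizes $k=B/m\lesssim1/(\varepsilon+d/n)$ and a large enough perturbation radius, its error is
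\[
O\big(\sigma(\sqrt{d/n}+k^{-(p-1)/2}+\varepsilon\sqrt k)\big).
\]
A lower bound valid for every radius shows that, when corruptions are large, both terms in $k$ are unavoidable. The worst-case error is therefore U-shaped in $m$, with its minimum at $m\asymp B\varepsilon^{2/p}$. With the right $m$, mSAM is minimax optimal among all estimators, while full-batch and per-example SAM can have error of order $\sigma$ however they are tuned. We also prove robustness guarantees for one-pass training of over-parameterized linear models and for smooth non-quadratic losses.
\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization (SAM)~\cite{foret} evaluates each gradient after a normalized ascent step of length $\rho$. Its micro-batch version, mSAM, takes a separate ascent step on each of $m$ shards of the mini-batch. Foret et al.~\cite{foret} observed that smaller shards generalize better. They also found that SAM competes with methods designed for corrupted labels.

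Behdin et al.~\cite{msam} treated $m$ as a hyper-parameter. They used linear stability of the unnormalized update to argue that mSAM finds flatter minima than SAM. Their experiments showed an effect that this argument does not predict: accuracy improves up to $m\approx32$, and then falls or barely changes. They suggested that very small shards estimate the perturbation poorly. They left open both the analysis of this effect and the relation between the best $m$ and the batch size.

With $\rho$ fixed, an interior optimum could simply reflect too much regularization, which retuning $\rho$ would remove. We show that there is an interior optimum that no choice of $\rho$ removes, and we locate it. Normalization limits the influence of each shard, so averaging over shards resembles taking a median. Small shards mistake the tails of legitimate noise for outliers, and large shards let real outliers through. In between, mSAM is as accurate as any estimator can be, up to a constant. Our main results concern a model with constant Hessian, so this role of $m$ is distinct from the selection of flat minima.

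\paragraph{Related Work:}
The implicit biases of per-example and full-batch SAM are compared in~\cite{af,wen}. For intermediate sizes, Compagnoni et al.~\cite{compagnoni} and Luo et al.~\cite{luo} derive diffusion approximations whose drift penalizes the expected norm of a batch or micro-batch gradient. Objective~\eqref{eq:obj} below is their regularized loss, which is exact for least squares. Luo et al.\ show, for log-concave gradients, that the penalty grows as the shards shrink. That effect is monotone and does not single out a shard size. Baek et al.~\cite{baek} explain the label-noise robustness of per-example SAM through the early part of training. To our knowledge, no earlier analysis gives matching error bounds as a function of $m$, or shows that a SAM variant is minimax optimal under label corruption.

The statistical ideas come from the median-of-means literature. Minsker introduced the geometric median of means~\cite{minsker15}, related the bias of such estimators to normal approximation~\cite{minsker19}, and studied the scalar median over all subsets of a given size~\cite{minsker23}. Prasad et al.~\cite{prasad} apply geometric medians to block gradients. The standard guarantees scale with the total variance, which grows with the dimension. Closest to our analysis, Minsker and Strawn~\cite{strawn} use small-ball estimates to obtain dimension-free bias bounds in mean estimation, and prove quadratic growth of the median objective. We use both ideas. Our setting differs in that each block has its own random, typically singular, Hessian and may contain adversarial labels. A similar trade-off between bias and robustness governs Huber regression~\cite{sun}. The minimax rate itself is a familiar one in robust statistics. What is new is that mSAM attains it, and for which $m$.

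\paragraph{Contributions:}
\begin{itemize}
\item We bound the error of normalized mSAM in finite samples. The terms that depend on the micro-batch size carry no dimension factor, even for micro-batches much smaller than the dimension (Theorem~\ref{thm:upper}).
\item We prove a lower bound for every micro-batch size and every radius (Theorem~\ref{thm:lower}). Together, the two bounds determine the optimal $m$, at which mSAM is minimax optimal (Theorem~\ref{thm:law}).
\item We extend the upper bound to one-pass training with any number of parameters (Theorem~\ref{thm:online}), and prove a weaker version for non-quadratic losses (Theorem~\ref{thm:smooth}).
\end{itemize}

\section{Algorithm}\label{sec:alg}

Let $\Lc_S$ be the average loss on a set $S$ of examples, and let $\|\cdot\|$ be the Euclidean norm. At step $t$, mSAM splits a mini-batch of size $B$ into micro-batches $S_1,\dots,S_m$ of size $k=B/m$ and sets
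\begin{equation}\label{eq:msam}
w_{t+1}=w_t-\frac{\eta_t}{m}\sum_{j=1}^m \mathbf d_{S_j}(w_t),\qquad
\mathbf d_S(w)=\nabla\Lc_S\Big(w+\rho\frac{\nabla\Lc_S(w)}{\|\nabla\Lc_S(w)\|}\Big).
\end{equation}
We use the convention $0/0=0$. As in~\cite{msam}, $m$ counts the micro-batches. Thus $m=1$ is SAM, $m=B$ is per-example SAM, and $\rho=0$ is SGD.

Take the loss $\frac12(\ip{x_i}{w}-y_i)^2$ on $n$ examples, with training loss $\Lc=\Lc_{[n]}$. The mini-batch and its split are drawn uniformly, independently at each step. Write $\avg_S$ for the average over all $k$-subsets of $[n]$.

\begin{lemma}\label{lem:limit}
Suppose the $x_i$ span $\R^d$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then $w_t$ converges almost surely to the unique minimizer $\hat w_{k,\rho}$ of
\begin{equation}\label{eq:obj}
\Phi(w)=\Lc(w)+\rho\,\avg_S\|\nabla\Lc_S(w)\|.
\end{equation}
\end{lemma}

The limit depends on $B$ and $m$ only through $k$. For $k=n$ it is the least-squares estimator, whatever $\rho$ is. If $d=1$ and $x_i=1$, the penalty in~\eqref{eq:obj} is minimized by the median of the micro-batch means of the labels.

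\section{Justification of Micro-Batching}\label{sec:theory}

We now determine the accuracy of $\hat w_{k,\rho}$. All proofs are in the appendices.

\subsection{Analysis of the Estimation Error}

Clean examples are i.i.d.\ with $y=\ip{x}{w^*}+\xi$. The matrix $\Sigma=\E xx^T$ is invertible and is scaled to have largest eigenvalue $1$. Let $r=\tr\Sigma$ be its effective rank and $\lambda_{\min}$ its smallest eigenvalue. We measure error by $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$, so that $\frac12\|w-w^*\|_\Sigma^2$ is the excess test loss on clean data.

\begin{assumption}\label{ass}
Let $K\ge2$, $p\in[2,3]$ and $\sigma>0$. For all $v\in\R^d$:
\begin{enumerate}
\item[(a)] $(\E\ip xv^8)^{1/8}\le K\|v\|_\Sigma$ and $\p(\|x\|^2<r/K)\le K/r$.
\item[(b)] $\E[\xi\mid x]=0$, $\E[|\xi|^p\mid x]\le\sigma^p$ and $\E|\xi\ip xv|\ge\sigma\|v\|_\Sigma/K$.
\item[(c)] Each example is flagged with probability $\varepsilon$, independently of everything else. An adversary who sees all the data changes each flagged label by at most $M$.
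\end{enumerate}
\end{assumption}

The features need not be centered or have independent coordinates. The noise may be skewed and may depend on $x$. The last condition in (b) says that $\sigma$ does not greatly overstate the noise level. Throughout, $c$ and $C$ denote small and large positive constants that depend only on $K$, and $\asymp$ hides such constants. We call $k$ \emph{admissible} if
\begin{equation}\label{eq:adm}
r\ge C\log(2k)\qquad\text{and}\qquad r+k\le K(r+k\lambda_{\min}).
\end{equation}
The second condition holds for every covariance when $k\le r$, and for every $k$ when $\lambda_{\min}\ge1/K$. Define
\[
\Delta(k)=k^{-(p-1)/2}+\varepsilon\sqrt k .
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, let $k$ be admissible, $k(\varepsilon+d/n)\le c$ and $\rho\ge M/\sqrt r$. With probability at least $0.99$, the $x_i$ span $\R^d$ and
\[
\|\hat w_{k,\rho}-w^*\|_\Sigma\le C\sigma\big(\sqrt{d/n}+\Delta(k)\big).
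\]
\end{theorem}

The size $M$ of the corruptions does not appear in the bound, and there is no upper limit on $\rho$. Since $\|x\|$ is of order $\sqrt r$, the condition on $\rho$ asks that a perturbation can move a prediction about as far as the adversary can move a label.

Informally, the ascent step contributes each residual divided by the norm of all residuals in its micro-batch. This softly clips residuals at $\sigma\sqrt k$. Clipping legitimate noise costs $\sigma k^{-(p-1)/2}$, and the clipped outliers cost $\sigma\varepsilon\sqrt k$. The radius sets the weight of the clipped term, but only $k$ sets the clipping level.

\subsection{A Lower Bound for Every Radius}

An \emph{instance} consists of $w^*$, a data distribution and an adversary that satisfy Assumption~\ref{ass} with $\Sigma=I$. For the rest of this section, $K$ is at least a suitable absolute constant.

\begin{theorem}\label{thm:lower}
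Let $d\ge C$, $0<\varepsilon\le1/2$, $M>0$ and $k\ge1$. There is an instance on which, almost surely, for every $\rho\ge0$,
\[
\lim_{n\to\infty}\|\hat w_{k,\rho}-w^*\|\ge c\min\{M\varepsilon,\ \sigma\Delta(k)\}.
\]
If $k\ge C\varepsilon^{-1}\log(1/\varepsilon)$, the right side can be replaced by $M\varepsilon/4$.
\end{theorem}

Here $M\varepsilon$ is the worst-case error of plain SGD. Tuning $\rho$ therefore does no better, up to a constant, than choosing between SGD and the guarantee of Theorem~\ref{thm:upper}.

\subsection{Implications on the Choice of $m$}

Let an oracle tune the radius separately for each instance, and define
\[
\mathcal E(k)=\sup_{\text{instances}}\ \inf_{\rho\ge0}\ \limsup_{n\to\infty}\ \operatorname{median}\|\hat w_{k,\rho}-w^*\| .
\]

\begin{theorem}\label{thm:law}
There is $c_0>0$, depending only on $K$, such that the following holds for $0<\varepsilon\le c$ and $d\ge C\log(1/\varepsilon)$. Put $k^*=\lfloor c_0\min\{\varepsilon^{-2/p},n/d\}\rfloor$.
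\begin{enumerate}
\item[(a)] $\mathcal E(k)\asymp\min\{M\varepsilon,\sigma\Delta(k)\}$ for $k\le c_0/\varepsilon$, and $\mathcal E(k)\asymp M\varepsilon$ for $k\ge C\varepsilon^{-1}\log(1/\varepsilon)$.
\item[(b)] Let $n\ge Cd$, $M\ge\sigma\varepsilon^{-1/p}$ and $\rho\ge M/\sqrt d$. On every instance, with probability at least $0.99$,
\[
\|\hat w_{k^*,\rho}-w^*\|\le C\sigma\big(\sqrt{d/n}+\varepsilon^{1-1/p}\big).
\]
Every estimator has error at least $c\sigma(\sqrt{d/n}+\varepsilon^{1-1/p})$ with probability at least $1/2$ on some instance.
\item[(c)] Let $M=\sigma/\varepsilon$. There is a single instance on which $k=1$ and $k=n$ both have limiting error at least $c\sigma$ for every $\rho$, while $k^*$ satisfies the bound in (b).
\end{enumerate}
\end{theorem}

To read off the best number of micro-batches, set
\[
m^*=B\varepsilon^{2/p},\qquad\text{so that}\qquad
\Delta(B/m)=\varepsilon^{1-1/p}\Big[(m/m^*)^{(p-1)/2}+(m^*/m)^{1/2}\Big].
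\]
Suppose $M\gg\sigma\varepsilon^{-1/p}$. Moving $m$ away from $m^*$ in either direction then increases the worst-case error polynomially, until it reaches that of SGD (Table~\ref{tab}). The optimal $m$ grows linearly with the batch size and increases with the corruption rate. If $B\le\varepsilon^{-2/p}$, splitting the batch gains at most a constant factor.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Method & Micro-batches & Worst-case limiting error\\
\midrule
SGD & -- & $M\varepsilon$\\
SAM & $1$ & $M\varepsilon$\\
mSAM & $\asymp B\varepsilon^{2/p}$ & $\sigma\varepsilon^{1-1/p}$\\
Per-example SAM & $B$ & $\min\{M\varepsilon,\sigma\}$\\
Best possible estimator & -- & $\sigma\varepsilon^{1-1/p}$\\
\bottomrule
\end{tabular}
\caption{Errors up to constants with $\rho$ tuned, for $B\ge C\varepsilon^{-1}\log(1/\varepsilon)$ and $M\ge\sigma\varepsilon^{-1/p}$.}
\label{tab}
\end{table}

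\section{A Deeper Investigation of Robustness}\label{sec:deeper}

In this section each step of~\eqref{eq:msam} uses $B$ fresh examples, and the adversary sees the past and the current mini-batch. The learning rate $\eta$ is constant, and $\bar w_T=\frac1T\sum_{t<T}w_t$.

\paragraph{Over-parameterized models:}
With fresh examples, the ambient dimension plays no role.

\begin{theorem}\label{thm:online}
Under Assumption~\ref{ass}, let $k$ be admissible, $C\le k\le c/\varepsilon$, $\rho\ge M/\sqrt r>0$ and $\eta\le c/r$. Then
\[
\E\|\bar w_T-w^*\|_\Sigma\le C\sigma\Delta(k)+\frac{C\sqrt{k/r}}{\rho\,\Delta(k)}\Big(\frac{\|w_0-w^*\|^2}{\eta T}+\eta r(\sigma^2+\rho^2r)\Big).
\]
\end{theorem}

With $\eta\propto T^{-1/2}$ the second term is $O(T^{-1/2})$. For $k\le r$, neither $d$ nor $\lambda_{\min}$ enters, so $d$ may far exceed the number of examples seen.

\paragraph{Non-quadratic losses:}
Let each clean loss $\ell$ have a $\beta$-Lipschitz gradient. It need not be convex. Assume that $\bar\Lc=\E\ell$ is $\mu$-strongly convex with minimizer $w^*$, and that $\E\nabla\ell=\nabla\bar\Lc$ and $\E\|\nabla\ell-\nabla\bar\Lc\|^2\le\sigma_g^2$ at every point. Examples are flagged as before, and the adversary may change each gradient of a flagged example by at most $M$ in norm. Let $\kappa=\beta/\mu$.

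\begin{theorem}\label{thm:smooth}
If $k\varepsilon\le1/(8\kappa)$, $\rho\ge4M\varepsilon/\mu>0$ and $\eta\le1/(2\beta)$, then
\[
\E\|\bar w_T-w^*\|\le\frac{4\kappa\sigma_g}{\mu\sqrt k}+\frac2{\mu^2\rho}\Big(\frac{\bar\Lc(w_0)-\bar\Lc(w^*)}{\eta T}+2\beta\eta(\sigma_g^2+\beta^2\rho^2+\varepsilon M^2)\Big).
\]
If $M\ge\sigma_g/\sqrt\varepsilon$, every algorithm has expected error at least $\sigma_g\sqrt\varepsilon/(2\mu)$ on some such problem.
\end{theorem}

For the largest allowed $k$, the first term is $O(\kappa^{3/2}\sigma_g\sqrt\varepsilon/\mu)$, which is optimal up to the factor $\kappa^{3/2}$. This bound uses the total gradient variance, which in regression is of order $\sigma^2r$ already at $w^*$. Avoiding the resulting factor $\sqrt r$ is the main work in Theorem~\ref{thm:upper}.

\section{Discussion}

The number of micro-batches controls a trade-off between bias and robustness that the radius cannot reproduce. The theory predicts that, for large batches, the best micro-batch size does not depend on $B$ and shrinks as labels become less reliable. We have not tested these predictions on deep networks, where flatness~\cite{msam,wen} and changes of the Jacobian~\cite{baek} also matter.

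The sharp results are worst-case statements about the squared loss, and the lower bound for mSAM takes $n\to\infty$. For $k$ between $c/\varepsilon$ and $C\varepsilon^{-1}\log(1/\varepsilon)$, we know $\mathcal E(k)$ only to lie between the bound of Theorem~\ref{thm:lower} and $CM\varepsilon$. Corrupted features and a sharp law for classification remain open.

\appendix

\section{Proofs of the results in sections~\ref{sec:alg} and~\ref{sec:theory}}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $H_S$ be the constant Hessian of $\Lc_S$. Then $\mathbf d_S=\nabla\Lc_S+\rho H_S\nabla\Lc_S/\|\nabla\Lc_S\|$, which is a subgradient of the convex function $\phi_S=\Lc_S+\rho\|\nabla\Lc_S\|$. Each $S_j$ is a uniform $k$-subset, $\Phi=\avg_S\phi_S$ is strongly convex, and $\mathbf d_S$ grows at most linearly. So $D_t=\|w_t-\hat w_{k,\rho}\|^2$ satisfies
\[
\E[D_{t+1}\mid w_t]\le(1+a\eta_t^2)D_t-a'\eta_tD_t+a\eta_t^2
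\]
for some $a,a'>0$. By the Robbins--Siegmund theorem~\cite{rs}, this recursion with $\sum\eta_t^2<\infty$ implies that $D_t$ converges and $\sum\eta_tD_t<\infty$ almost surely. Since $\sum\eta_t=\infty$, the limit is $0$.
\end{proof}

\subsection{Estimates for one micro-batch}

By scaling, take $\sigma=1$ in all upper bounds for regression. Assume $r\ge C$, and put
\[
s=r+k,\qquad \Lambda=s/\sqrt r,\qquad \tau_0=\sqrt{r/s},\qquad U=\{u:\|u\|_\Sigma=1\}.
\]
Note that $r$, $k$ and $k^2/r$ are at most $\Lambda^2$, and that $ks\le\Lambda^2\min(k,r)$. For a micro-batch $S$ with flagged subset $J$, and for $u\in U$, let
\[
b=\sum_{i\in S}x_i\ip{x_i}u,\qquad \bar b=\frac b{\sqrt{ks}},\qquad z=\sum_{i\in S\setminus J}\xi_ix_i,\qquad \hat z=\frac z{\|z\|}.
\]
Let $\Pi$ be the orthogonal projection onto the span of $z$ and the $x_i$ with $i\in J$. Whatever the adversary does,
\[
k\nabla\Lc_S(w^*+\tau u)=\tau b-\tilde z
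\]
for some $\tilde z$ in the range of $\Pi$, with $\tilde z=z$ if $J=\emptyset$. The following quantities do not depend on the adversary:
\[
\gamma_S(u)=\begin{cases}\ip b{\hat z},&J=\emptyset,\\ \|\Pi b\|,&J\ne\emptyset,\end{cases}
\qquad
\zeta_S(u)=\frac{\mathbf 1\{J=\emptyset\}\,\|\bar b-\Pi\bar b\|^2}{1+\|z\|/\sqrt{kr}+\|\bar b\|}.
\]

\begin{lemma}\label{lem:growth}
For all $\tau\ge0$,
\[
\|\tau b-\tilde z\|-\|\tilde z\|\ge\tfrac12\tau\min(\tau,\tau_0)\sqrt k\,\Lambda\,\zeta_S(u)-\tau\gamma_S(u).
\]
\end{lemma}

\begin{proof}
If $J\neq\emptyset$, use $\|\tau b-\tilde z\|\ge\|\tau\Pi b-\tilde z\|\ge\|\tilde z\|-\tau\|\Pi b\|$. Now let $J=\emptyset$ and $\tau\le\tau_0$. Put $D=\|\tau b-z\|$ and $a=\|z\|-\tau\ip b{\hat z}$. Then
\[
2D(D-a)\ge D^2-a^2=\tau^2ks\|\bar b-\Pi\bar b\|^2,\qquad |a|\le D\le\|z\|+\sqrt{kr}\,\|\bar b\|,
\]
which gives the claim. The case $\tau>\tau_0$ follows because the left side of the claim is convex in $\tau$ and vanishes at $0$.
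\end{proof}

\begin{lemma}\label{lem:moments}
Let $b'$ be the sum defining $b$ restricted to a fixed $S'\subseteq S$, and let $Q$ be a fixed orthogonal projection. Then $\E\|z\|^2\le kr$, $\E\|b'\|^4\le C(ks)^2$, and $\E\ip{Qb'}{x_i}^2\le Cs^2$ for $i\in S'$. If $k$ is admissible, then also $\E\|b\|^2\ge cks$.
\end{lemma}

\begin{proof}
The first bound follows from Assumption~\ref{ass}(b). By (a) and Minkowski's inequality,
\begin{equation}\label{eq:norm}
(\E\|Qx\|^8)^{1/8}\le K\sqrt{\tr(Q\Sigma)}.
\end{equation}
Each summand of $b'$ therefore has $L^4$ norm at most $C\sqrt r$. Its mean is $\Sigma u$, with $\lambda_{\min}\le\|\Sigma u\|^2\le1$. Expanding the fourth moment of the centered sum bounds the $L^4$ norm of $b'$ by $k+C\sqrt{kr}\le C\sqrt{ks}$.

In $\ip{Qb'}{x_i}$, summand $i$ contributes $\|Qx_i\|^2\ip{x_i}u$, of $L^2$ norm at most $Cr$. The other summands are independent of $x_i$ and $\Sigma\preceq I$, so together they contribute at most $C\sqrt{ks}\le Cs$.

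Finally, $\E\|b\|^2=k\E[\|x\|^2\ip xu^2]+k(k-1)\|\Sigma u\|^2$. By (a) and Cauchy--Schwarz,
\[
\E[\|x\|^2\ip xu^2]\ge(r/K)\big(1-K^2\sqrt{K/r}\big)\ge r/(2K).
\]
Hence $\E\|b\|^2\ge ck(r+k\lambda_{\min})$, and~\eqref{eq:adm} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
Condition on $J$, with $|J|\le k/2$. Let $Q$ be a fixed orthogonal projection whose kernel has dimension at most $r/2$. There is $c_1>0$, depending only on $K$, such that $\p(\|Qz\|^2\le c_1kr)\le3e^{-c\min(k,r)}$.
\end{lemma}

\begin{proof}
We use Esseen's characteristic-function method. Let $\varphi(v)=\E e^{\mathrm i\xi\ip xv}$. For $v\ne0$ let $Y,Y'$ be independent copies of $\xi\ip xv/\|v\|_\Sigma$, and put $D=|Y-Y'|$. Then $\E D\ge\E|Y|\ge1/K$ and $\E D^2\le2$. Thus $\E[D;D\le8K]\ge3/(4K)$, and so $\E[D^2;D\le8K]\ge c$. For $\|v\|_\Sigma\le1/(8K)$ it follows that
\[
|\varphi(v)|^2=\E\cos(\|v\|_\Sigma D)\le1-c\|v\|_\Sigma^2 .
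\]
Let $\theta\sim N(0,I)$. Then $\|Q\theta\|_\Sigma^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,1]$ whose sum lies in $[r/2,r]$. By Bernstein's inequality it lies in $[r/4,2r]$ except with probability $2e^{-cr}$. With $\omega^2=128K^2\max(k,r)$,
\[
\E e^{-\|Qz\|^2/(2\omega^2)}=\E\,\varphi(Q\theta/\omega)^{k-|J|}\le e^{-ckr/\omega^2}+2e^{-cr}\le3e^{-c\min(k,r)} .
\]
Apply Markov's inequality with $c_1$ small.
\end{proof}

The next lemma shows that corrupted labels have little leverage in any fixed direction, however large they are.

\begin{lemma}\label{lem:lev}
Conditionally on $J$, with $j=|J|$, we have $\E\|\Pi b\|^2\le C(1+j)^2\Lambda^2$.
\end{lemma}

\begin{proof}
If $j>\min(k,r)/2$, use $\E\|b\|^2\le Cks\le Cj\Lambda^2$. Otherwise let $P$ project onto the span of the flagged features, let $Q=I-P$, and let $b'$ be the unflagged part of $b$. The range of $\Pi$ is spanned by the range of $P$ and the vector $Qz$, so
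\[
\|\Pi b\|\le\|b-b'\|+\frac{|\ip{b'}{Qz}|}{\|Qz\|}+\|Pb'\| .
\]
The first term has $L^2$ norm at most $Cj\sqrt r\le Cj\Lambda$. For the others, condition on the flagged features.

Given all features, the $\xi_i$ are independent and centered. Hence $\E\ip{b'}{Qz}^2\le\sum_{i\in S\setminus J}\E\ip{Qb'}{x_i}^2\le Cks^2$. Split according to the event in Lemma~\ref{lem:small}. On that event, bound the ratio by $\|b'\|$ and use Cauchy--Schwarz. The second term then has second moment at most
\[
\frac{Cks^2}{c_1kr}+Cks\,e^{-c\min(k,r)}\le C\Lambda^2 .
\]

By~\eqref{eq:norm}, the third term has conditional second moment at most $k^2\|Pv\|^2+Ckj$, where $v=\Sigma u$. It remains to show $\E\|Pv\|^2\le Cj^2/r$. Number the flagged features $x_1,\dots,x_j$, let $P_l$ project onto the span of the first $l$, and put $x_l^\perp=(I-P_{l-1})x_l$. Then
\[
\|P_lv\|^2-\|P_{l-1}v\|^2=\ip{x_l}{(I-P_{l-1})v}^2/\|x_l^\perp\|^2\le1 .
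\]
The numerator has mean at most $1$. Since $\E\|P_{l-1}x_l\|^2\le l$, Assumption~\ref{ass}(a) and Markov's inequality give $\p(\|x_l^\perp\|^2<r/(2K))\le(K+2Kl)/r$. Each increment thus has mean at most $Cl/r$. Sum over $l$.
\end{proof}

\begin{lemma}\label{lem:bias}
If $k$ is admissible, then conditionally on $J=\emptyset$ we have $|\E\ip b{\hat z}|\le C\Lambda k^{1-p/2}$.
\end{lemma}

\begin{proof}
Let $R=\sqrt{c_1kr}$. Fix a smooth function $\psi_0$ on $[0,\infty)$ with $\psi_0(a)=a^{-1/2}$ for $a\ge1$. Put $\psi(v)=R^{-1}\psi_0(\|v\|^2/R^2)$ and $h(v)=\ip bv\psi(v)$. For $0\le l\le3$, the $l$-th derivative of $\psi$ along a unit vector is at most $CR^{-1-l}$ in absolute value. Also $|h|\le C\|b\|$, and $h(z)=\ip b{\hat z}$ when $\|z\|\ge R$. By Lemma~\ref{lem:small} and $r\ge C\log(2k)$,
\[
|\E\ip b{\hat z}-\E h(z)|\le C\sqrt{ks}\,e^{-c\min(k,r)}\le C\Lambda k^{-1/2}\le C\Lambda k^{1-p/2}.
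\]

We bound $\E h(z)$ by Lindeberg's method, reversing the signs of the $\xi_i$ one at a time. Take $S=[k]$ and $W_i=\sum_{l>i}\xi_lx_l-\sum_{l<i}\xi_lx_l$. Since $h$ is odd,
\[
2h(z)=\sum_{i=1}^k\big[h(W_i+\xi_ix_i)-h(W_i-\xi_ix_i)\big].
\]
Let $f(a)=\psi(W_i+ax_i)$. Given all features and the other noise variables, $\xi_i$ is centered. So term $i$ has the same mean as
\[
\ip b{W_i}\big[f(\xi_i)-f(-\xi_i)-2\xi_if'(0)\big]+\ip b{x_i}\,\xi_i\big[f(\xi_i)+f(-\xi_i)-2f(0)\big].
\]
Put $\delta=|\xi_i|\|x_i\|/R$. By Taylor's theorem, the two brackets are bounded in absolute value by $CR^{-1}\min(\delta,\delta^3)\le CR^{-1}\delta^p$ and $CR^{-1}\min(1,\delta^2)\le CR^{-1}\delta^{p-1}$. Lemma~\ref{lem:moments} gives $\E\ip b{x_i}^2\le Cs^2$, and hence $\E\ip b{W_i}^2\le Cks^2$. Integrate over $\xi_i$, then use Cauchy--Schwarz and~\eqref{eq:norm}. The mean of term $i$ is at most
\[
CR^{-1-p}\sqrt k\,s\,r^{p/2}+CR^{-p}s\,r^{(p-1)/2}\le C\Lambda k^{-p/2}
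\]
in absolute value. Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:means}
Let $k$ be admissible and $k\varepsilon\le1/2$. For $u\in U$, $\E\gamma_S(u)\le C\sqrt k\,\Lambda\Delta(k)$ and $\E\|\Pi b\|^2\le C\Lambda^2$. If also $k\ge C$, then $\E\zeta_S(u)\ge c$.
\end{lemma}

\begin{proof}
Since $|J|$ is binomial with mean $k\varepsilon$, Lemmas~\ref{lem:lev} and~\ref{lem:bias} give $\E\gamma_S\le C\Lambda(k^{1-p/2}+k\varepsilon)$ and $\E\|\Pi b\|^2\le C\Lambda^2$. Now condition on $J=\emptyset$, which has probability at least $1/2$. As $\Lambda^2/(ks)=1/k+1/r$, Lemmas~\ref{lem:moments} and~\ref{lem:lev} give $\E\|\bar b-\Pi\bar b\|^2\ge c$ for $k,r\ge C$. By Cauchy--Schwarz and Lemma~\ref{lem:moments},
\[
c^2\le\E\zeta_S\cdot\E\big[\|\bar b\|^2(1+\|z\|/\sqrt{kr}+\|\bar b\|)\big]\le C\,\E\zeta_S .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:unif}
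Let a matrix $G_S$ and a $1$-Lipschitz function $f_S$ with $f_S(0)=0$ be determined by a fixed symmetric rule from the clean examples and flags in $S$. If $\E\|G_Su\|^2\le a^2$ for all $u\in U$, then
\[
\E\sup_{u\in U}\big|\avg_Sf_S(G_Su)-\E f_S(G_Su)\big|\le Ca\sqrt{dk/n}.
\]
\end{lemma}

\begin{proof}
Following Hoeffding~\cite{hoeffding}, write $\avg_S$ as the average, over permutations of $[n]$, of an average over $N=\lfloor n/k\rfloor$ disjoint blocks. By Jensen's inequality it suffices to treat $N$ independent blocks. Enlarge $U$ to the unit ball of $\|\cdot\|_\Sigma$. Both one-sided suprema are then nonnegative, so we may bound them separately and add.

By symmetrization, each has mean at most $\frac2N\E\sup_u\sum_l\epsilon_lf_l(G_lu)$, with independent random signs $\epsilon_l$. Maurer's inequality~\cite{maurer} states that, for $1$-Lipschitz $f_l$,
\[
\E\sup_u\sum_l\epsilon_lf_l(G_lu)\le\sqrt2\,\E\sup_u\sum_l\ip{\boldsymbol\epsilon_l}{G_lu},
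\]
where the $\boldsymbol\epsilon_l$ are vectors of independent signs. The last expectation is at most $(N\E\|G_S\Sigma^{-1/2}\|_F^2)^{1/2}\le a\sqrt{Nd}$.
\end{proof}

We apply Lemma~\ref{lem:unif} and Markov's inequality a bounded number of times. With suitable constants, the resulting bounds hold together with probability at least $0.99$, uniformly over $u\in U$.

First use blocks of size one. Assumption~\ref{ass}(b) gives $\E|\ip xu|\ge1/K$, so
\[
\frac1n\sum_i|\ip{x_i}u|\ge c,\qquad
\frac1n\sum_i\xi_i\ip{x_i}u\le C\sqrt{d/n},\qquad
\frac1n\sum_{i\text{ flagged}}|\ip{x_i}u|\le\varepsilon+C\sqrt{\varepsilon d/n}.
\]
Thus the features span $\R^d$, and for $\tau\ge0$,
\begin{equation}\label{eq:ls}
\Lc(w^*+\tau u)-\Lc(w^*)\ge c\tau^2-C\tau\big(\sqrt{d/n}+M\varepsilon+M\sqrt{\varepsilon d/n}\big).
\end{equation}
Let $\Delta_n=\Delta(k)+\sqrt{d/n}$. By convexity, it suffices to find $\tau\le C\Delta_n$ with $\Phi(w^*+\tau u)>\Phi(w^*)$ for all $u\in U$. Let $k_0$ be a large constant.

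\emph{Case $k\ge k_0$.} The quantity $\gamma_S$ is a $1$-Lipschitz function of $\Pi b$, and $\zeta_S$ is a $3$-Lipschitz function of $\bar b$. Both $\Pi b$ and $\bar b$ are linear in $u$. Lemmas~\ref{lem:means} and~\ref{lem:unif}, with $dk/n$ small, give
\[
\avg_S\gamma_S(u)\le C\sqrt k\,\Lambda\Delta_n,\qquad \avg_S\zeta_S(u)\ge c .
\]
Put $\alpha=\rho\Lambda/\sqrt k$. Then $M\le\rho\sqrt r\le\alpha\sqrt k$. Since $k\varepsilon\le1$, we get $M\varepsilon+M\sqrt{\varepsilon d/n}\le\alpha\Delta_n$. Lemma~\ref{lem:growth} and~\eqref{eq:ls} now yield
\[
\Phi(w^*+\tau u)-\Phi(w^*)\ge(1+\alpha)\,\tau\,(c\tau-C\Delta_n)\qquad(0\le\tau\le\tau_0).
\]
The right side is positive at $\tau=2C\Delta_n/c$. This value is at most $\tau_0$ for large $k_0$ and $r$, because $\Delta_n\le3/\sqrt k$ and hence $\Delta_n/\tau_0\le3\sqrt{1/k+1/r}$.

\emph{Case $k<k_0$.} Now $\Delta_n\ge1/k_0$, so a constant $\tau$ suffices. Let $\iota_S=1$ if $J=\emptyset$ and $\iota_S=-1$ otherwise. The triangle inequality gives
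\[
\|\tau b-\tilde z\|-\|\tilde z\|\ge\tau\iota_S\|b\|-2\|z\|.
\]
By Lemma~\ref{lem:moments} and H\"older's inequality, $\E[\iota_S\|b\|]\ge(1-2k\varepsilon)\E\|b\|\ge c\sqrt{ks}$. Lemma~\ref{lem:unif} then gives $\avg_S\iota_S\|b\|\ge c\sqrt{kr}$, and Markov's inequality gives $\avg_S\|z\|\le C\sqrt{kr}$. The penalty in~\eqref{eq:obj} therefore increases by at least $\rho\sqrt{r/k}\,(c\tau-C)$. Since $M\le\rho\sqrt r$ and $k(\varepsilon+d/n)$ is small, half of its linear term absorbs the terms with $M$ in~\eqref{eq:ls}. The total is positive for a large constant $\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Scale so that $\sigma=4$. All our instances have $x=(1,x')$ with $x'\sim N(0,I_{d-1})$, and observed labels $y_i=g_i+o_i$. Here $g_i\sim N(0,1)$, the shifts $o_i$ are bounded and i.i.d., and $x_i,g_i,o_i$ are independent. The clean noise will be either $g_i$ or
\begin{equation}\label{eq:skew}
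\xi_i=g_i+A(\theta_i-q),\qquad\theta_i\sim\text{Bernoulli}(q),\quad q=A^{-p},\quad A\ge1 .
\end{equation}
In both cases $\xi_i$ has $L^p$ norm at most $4$ and $\E|\xi_i|\ge\E|g_i|$. So Assumption~\ref{ass}(a),(b) holds with an absolute $K$, and $r=d$.

\emph{Reduction to one dimension.} By the strong law for U-statistics, both terms of~\eqref{eq:obj} converge almost surely to their means on a countable dense set. By convexity they converge locally uniformly. Hence, for every $\rho$, $\hat w_{k,\rho}$ converges to the unique minimizer of the strongly convex function $\E\Phi$. By the symmetry $x'\mapsto-x'$, this minimizer is $\tau_\rho e_1$, where $\tau_\rho$ is the zero of the increasing function
\begin{equation}\label{eq:foc}
\tau-\E o_1+(\rho/k)F'(\tau),\qquad F(\tau)=\E\Big\|\sum_{i=1}^k(\tau-y_i)x_i\Big\| .
\end{equation}

Condition on $o=(o_1,\dots,o_k)$, and let $V=\sum_i(y_i-\bar y)^2$. We have $\sqrt k(\tau-\bar y)=\sqrt k\,\tau-\sum_io_i/\sqrt k+Z$, where $Z\sim N(0,1)$ is independent of $V$. The squared norm in~\eqref{eq:foc} is distributed as $(k+\chi)k(\tau-\bar y)^2+\chi V$, with an independent $\chi\sim\chi^2_{d-1}$. Differentiating gives
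\[
F'(\tau)=\E H_o\Big(\sqrt k\,\tau-\frac{\sum_io_i}{\sqrt k}\Big),\qquad
H_o(a)=\E[h(a+Z)\mid o],\qquad
h(a)=\frac{\sqrt k\,(k+\chi)a}{\sqrt{(k+\chi)a^2+\chi V}} .
\]
The function $H_o$ is odd and nondecreasing. We need three more properties.
\begin{enumerate}
\item[(H1)] $H_o$ is $C\Lambda$-Lipschitz and $|H_o|\le\Lambda\sqrt k$.
\item[(H2)] $H_o(a)\ge c\Lambda\min(1,a/\nu)$ for $a\ge0$ and $\nu\ge(1+\|o\|^2/k)^{1/2}$.
\item[(H3)] $|H_o(-\sum_io_i/\sqrt k)|\le C\Lambda(1+|\operatorname{supp}o|)$.
\end{enumerate}

For (H1), the bound on $|H_o|$ follows from $|h|\le\sqrt{k(k+\chi)}$. If $k\le3$, so does the Lipschitz bound, since $H_o'(a)=\E[Zh(a+Z)\mid o]$. If $k\ge4$, use $h'\le\sqrt k(k+\chi)/\sqrt{\chi V}$. The variable $V$ stochastically dominates $\chi^2_{k-1}$, so $\E V^{-1/2}\le(k-3)^{-1/2}$, while $\E[(k+\chi)/\sqrt\chi]\le C\Lambda$.

For (H2), note that $\E[V\mid o]\le k\nu^2$. With probability at least $c$, therefore, $V\le2k\nu^2$ and $d/2\le\chi\le2d$. On this event $h(a)\ge c\Lambda\min(1,a/\nu)$ for all $a\ge0$, where we used $k(k+d)\ge\Lambda^2/2$. For $a\ge0$, an odd function that is nonnegative on $[0,\infty)$ has nonnegative mean at $a+Z$. Hence $H_o(a)\ge c\Lambda\,\E\operatorname{clip}((a+Z)/\nu)$, with clipping to $[-1,1]$. The last expectation vanishes at $a=0$ and is nondecreasing. For $a\in[0,\nu]$ its derivative is $\p(|a+Z|\le\nu)/\nu\ge c/\nu$. This proves (H2).

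For (H3), treat $g_i$ as the noise and $\operatorname{supp}o$ as the flagged set, and take $u=e_1$. The quantity to be bounded is the derivative of $\E\|\tau b-\tilde z\|$ at $\tau=0$. Its absolute value is at most $\E\|\Pi b\|$, so Lemma~\ref{lem:lev} applies.

\emph{The cost of large micro-batches.} Let $w^*=0$ and $\xi_i=g_i$, and let the adversary add $A\in(0,M]$ to each flagged label. By~\eqref{eq:foc}, if $\tau\le\varepsilon A$ and $F'(\tau)\le0$, then $\tau_\rho\ge\tau$ for all $\rho$. Let $j$ be the number of flags in a micro-batch, and let $C_1$ be a large constant.

Suppose $k\varepsilon>C_1$. Take $\tau=\varepsilon A/4$, $a_0=\sqrt k\,\tau$ and $\nu^2=1+2\varepsilon A^2$. The argument of $H_o$ is $a_0-jA/\sqrt k$. It is positive only if $j<k\varepsilon/4$, which has probability at most $e^{-k\varepsilon/4}$. With probability at least $1/2$ we have $k\varepsilon/2\le j\le2k\varepsilon$, and then the argument is at most $-a_0$. By (H1) and (H2),
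\begin{equation}\label{eq:large}
F'(\tau)\le C\Lambda e^{-k\varepsilon/4}\min(a_0,\sqrt k)-c\Lambda\min(1,a_0/\nu).
\end{equation}
For $A=\min(M,\sqrt k)$, both $a_0$ and $\nu$ are at most $k\varepsilon$. Hence $\min(1,a_0/\nu)\ge a_0/(k\varepsilon)$, and the right side of~\eqref{eq:large} is negative for large $C_1$.

For $A=M$ we use instead $\min(a_0,\sqrt k)\le\sqrt{3k}\min(1,a_0/\nu)$. This holds because $\nu\le\sqrt3$ if $\varepsilon A^2\le1$, and $a_0/\nu\ge\sqrt{k\varepsilon/48}\ge1$ otherwise. So the right side of~\eqref{eq:large} is negative once $k\varepsilon\ge C\log(1/\varepsilon)$. This proves the last claim of the theorem.

Suppose $k\varepsilon\le C_1$, and take $A=\min(M,\sqrt k)$. At $\tau=0$ every contribution to $F'$ is nonpositive, and $\p(j=1)\ge ck\varepsilon$. By (H1), and (H2) with $\nu=\sqrt2$,
\[
F'(\tau)\le C\Lambda\sqrt k\,\tau-c\Lambda k\varepsilon A/\sqrt k\qquad(\tau\ge0).
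\]
This is nonpositive when $\tau$ is a small constant times $\varepsilon A$. For every $k$, we have thus found an instance with error at least $c\min(M\varepsilon,\varepsilon\sqrt k)$.

\emph{The cost of small micro-batches.} If $k\varepsilon>1$, then $\Delta(k)\le2\varepsilon\sqrt k$ and we are done. Let $k\varepsilon\le1$. Use the noise~\eqref{eq:skew} with $A=A_0\sqrt k$, for a large constant $A_0$, and let $w^*=qAe_1$. The adversary subtracts $M$ from each flagged label. Then $o_i=A\theta_i-M\mathbf 1\{i\text{ flagged}\}$ and $kq\le A_0^{-2}$.

Evaluate $F'$ at $\tau=qA/2$, where $\sqrt k\,\tau=A_0kq/2\le1$. Micro-batches with all $\theta_i=0$ contribute nonnegatively. Those that also have no flag have probability at least $c$, and by (H2) they contribute at least $c\Lambda A_0kq$. By monotonicity and (H3), the micro-batches with some $\theta_i=1$ contribute at least
\[
-C\Lambda\sum_{i=1}^k\E\big[\theta_i(1+|\operatorname{supp}o|)\big]\ge-C\Lambda kq\,(2+kq+k\varepsilon).
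\]
So $F'(qA/2)\ge0$ for large $A_0$. Since $\E o_1=qA-M\varepsilon$, the function in~\eqref{eq:foc} is nonnegative at $\max(qA/2,qA-M\varepsilon)$. For every $\rho$, therefore,
\[
qA-\tau_\rho\ge\min(qA/2,M\varepsilon)\ge c\min(k^{-(p-1)/2},M\varepsilon).
\]
Choose whichever of the two instances gives the larger bound. \qed

\subsection{Proof of Theorem~\ref{thm:law}}

(a) The lower bounds are Theorem~\ref{thm:lower}. With $\rho=0$, inequality~\eqref{eq:ls} gives $\mathcal E(k)\le CM\varepsilon$. Every $k\le c_0/\varepsilon$ is admissible, so for such $k$ Theorem~\ref{thm:upper} gives $\mathcal E(k)\le C\sigma\Delta(k)$.

(b) We have $k^*\ge1$ and $k^*(\varepsilon+d/n)\le2c_0$. Since $p\ge2$, also $\Delta(k^*)\le C(\varepsilon^{1-1/p}+\sqrt{d/n})$. Theorem~\ref{thm:upper} gives the upper bound.

The lower bound uses two standard arguments, with $\sigma=4$ and the features above. Let $A=\varepsilon^{-1/p}\le M$. In one instance, $w^*=0$, the noise is $g_i$, and flagged labels are raised by $A$. In another, $w^*=\varepsilon Ae_1$, the noise is~\eqref{eq:skew}, and no label is changed. The observations have the same law. So on one of the two, any estimator errs by at least $\varepsilon^{1-1/p}/2$ with probability at least $1/2$.

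Next take noise $g_i$, no changed labels, and the prior $w^*\sim N(0,I/n)$. The posterior is Gaussian with precision $nI+\sum_ix_ix_i^T$, whose trace is at most $20nd$ with probability at least $0.9$. On that event the posterior variance is at least $1/(40n)$ in at least $d/2$ orthogonal eigendirections. Every ball of radius $c\sqrt{d/n}$ then has posterior mass at most $0.1$. So for some $w^*$ the error exceeds $c\sqrt{d/n}$ with probability at least $1/2$. Take the larger of the two bounds.

(c) Use the small micro-batch instance of Theorem~\ref{thm:lower} with $k=1$. Its limiting error is at least $c\min(\sigma,M\varepsilon)=c\sigma$. For $k=n$, the estimator is least squares, which converges to $w^*-M\varepsilon e_1$. \qed

\section{Proofs of the results in section~\ref{sec:deeper}}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Take $\sigma=1$, $\Delta=\Delta(k)$ and $\alpha=\rho\Lambda/\sqrt k$, so that $M\varepsilon\le\alpha\Delta$. Condition on the past and write $w_t=w^*+\tau u$ with $u\in U$ and $\tau\ge0$. For a fresh micro-batch, $\E[\Lc_S(w_t)-\Lc_S(w^*)]\ge\tau^2/2-M\varepsilon\tau$. Lemmas~\ref{lem:growth} and~\ref{lem:means} then give constants $c_2,C_2$ with
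\[
\E[\phi_S(w_t)-\phi_S(w^*)]\ge\tau^2/2+\alpha\tau\big(c_2\min(\tau,\tau_0)-C_2\Delta\big).
\]
Let $\tau_1=2C_2\Delta/c_2$. As in the proof of Theorem~\ref{thm:upper}, $\tau_1\le\tau_0$. Considering $\tau\ge\tau_1$ and $\tau<\tau_1$ separately, the right side is at least $\tau^2/2+C_2\alpha\Delta(\tau-2\tau_1)$. Moreover,
\[
\|\mathbf d_S(w_t)\|\le\frac1k\sum_{i\in S}\|x_i\|\big(\tau|\ip{x_i}u|+\rho\|x_i\|+|\xi_i|+M\big),
\]
so $\E\|\mathbf d_S(w_t)\|^2\le Cr(\tau^2+1+\rho^2r)$. Since $\mathbf d_S$ is a subgradient of $\phi_S$ and $\eta\le c/r$,
\[
\E\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\eta C_2\alpha\Delta\big(\|w_t-w^*\|_\Sigma-2\tau_1\big)+C\eta^2r(1+\rho^2r).
\]
Sum over $t$, then use convexity of the norm and $\alpha\ge\rho\sqrt{r/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Condition on $w=w_t$. Put $G=\|\nabla\bar\Lc(w)\|$, suppose $G>0$, and let $v^*=\nabla\bar\Lc(w)/G$. Let $\Lc_S^\circ$ be the micro-batch loss before corruption, and let $v$ be the ascent direction actually used. If no example is flagged, then $\|v-v^*\|\le2\|\nabla\Lc_S^\circ(w)-\nabla\bar\Lc(w)\|/G$. Therefore
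\[
\E\|v-v^*\|\le\frac{2\sigma_g}{\sqrt k\,G}+2k\varepsilon .
\]
The vector $\mathbf d_S$ is within $M|J|/k+\beta\rho\|v-v^*\|$ of $\nabla\Lc_S^\circ(w+\rho v^*)$, whose mean is $\nabla\bar\Lc(w+\rho v^*)$. Strong convexity gives $\ip{v^*}{\nabla\bar\Lc(w+\rho v^*)}\ge G+\mu\rho$. Hence
\[
\ip{\nabla\bar\Lc(w)}{\E\mathbf d_S}\ge G^2+G(\mu\rho-M\varepsilon-2\beta\rho k\varepsilon)-\frac{2\beta\rho\sigma_g}{\sqrt k}
\ge G^2+\frac{\mu\rho G}2-\frac{2\beta\rho\sigma_g}{\sqrt k}.
\]
This also holds when $G=0$. Next, $\E\|\mathbf d_S\|^2\le4(G^2+\sigma_g^2+\beta^2\rho^2+\varepsilon M^2)$. By smoothness and $\eta\le1/(2\beta)$,
\[
\E\bar\Lc(w_{t+1})\le\bar\Lc(w_t)-\frac{\eta\mu\rho}2\Big(G-\frac{4\kappa\sigma_g}{\sqrt k}\Big)+2\beta\eta^2(\sigma_g^2+\beta^2\rho^2+\varepsilon M^2).
\]
Sum over $t$ and use $G\ge\mu\|w_t-w^*\|$ to obtain the upper bound.

For the lower bound let $d=1$ and $A=\sigma_g/\sqrt\varepsilon\le M$. Observed losses $\mu w^2/2-A\theta w$, with $\theta\sim\text{Bernoulli}(\varepsilon)$, can arise in two ways. They can be corruptions of $\mu w^2/2$, or they can be clean losses with gradient variance at most $\sigma_g^2$. The two minimizers are $\sigma_g\sqrt\varepsilon/\mu$ apart, so the expected error is at least half of this in one of the two cases.
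\end{proof}

\end{document}
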